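# Concentration of the cross-validation estimator for empirical risk minimizers when the split depends on the data

Claude

*Autonomous unpublished manuscript*

## Abstract

Cornec (2010) proved that cross-validation consistently estimates the generalization error of an empirical risk minimizer, for small and large test samples alike, provided that the split is independent of the data. We ask when this proviso can be dropped. We consider binary classification, with no assumption on the distribution, and bound the error simultaneously over all symmetric splits.

The answer is a critical size for the test sample. It is of order $\sqrt n$ if the class has finite star number. For every other class of finite VC-dimension, it is of order $\ln n$ if ties are broken by a fixed order, and only leave-one-out is safe if ties are broken arbitrarily. Over all classes of VC-dimension $V$, the logarithmic threshold is of exact order $\ln n/\ln(2V)$. The main tool is an inequality showing that the almost-minimizers of the empirical risk form few clusters at scales as small as $\ln n/n$.

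## 1 Introduction and motivation

Let $\mathcal D_n=(X_i,Y_i)_{1\le i\le n}$ be an i.i.d. sample with labels in $\{0,1\}$, and let $\mathcal C$ be a class of classifiers of VC-dimension at most $V$. An empirical risk minimizer (ERM) returns a member of $\mathcal C$ with the fewest errors on its training sample. We write $\widehat R_n$ for its resubstitution error on $\mathcal D_n$ and $\widetilde R_n$ for its generalization error. The cross-validation estimator $\widehat R_{CV}$ removes a test sample of size $m$, trains on the rest, and averages the test errors over several such splits.

In the formalism of Cornec (2010), the split is drawn independently of $\mathcal D_n$. In practice it often is not. Folds are stratified by label, grouped by covariate, cut from a sorted file, or redrawn until the score looks plausible. Hence the question: *for which test sizes is cross-validation consistent however the split was chosen?*

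Some restriction is needed. Let $X$ be uniform on $[0,1]$, let $Y=0$, and let $\mathcal C$ consist of the indicators of open subintervals. The ERM that prefers the longest interval returns the largest gap between observations, so $\widetilde R_n$ is of order $\ln n/n$. Now sort the sample and cut it into consecutive folds of size $m\gg\ln n$. With probability tending to one, removing any fold opens the largest gap, and $\widehat R_{CV}=1$.

Let $\Delta_{n,m}$ be the largest value of $|\widehat R_{CV}-\widetilde R_n|$ over all symmetric procedures with test size $m$, chosen after seeing the data. Our **main result**, Theorem 4.11, determines when $\Delta_{n,m}$ tends to zero uniformly over distributions. The deciding parameter is the star number $\mathfrak s$ of active learning.

| Class | Ties | Consistent if | Not consistent if |
|---|---|---|---|
| $\mathfrak s<\infty$ | any rule | $m/\sqrt n\to0$ | $m/\sqrt n\not\to0$ |
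| $\mathfrak s=\infty$ | fixed order | $m\le c\ln n/\ln(2V)$ | $m\ge\ln n$ |
| $\mathfrak s=\infty$ | any rule | $m=1$ | $m\ge2$ |

The positive half of the second line is the hardest. In that range, with probability tending to one, even the worst split has an error of the sanity-check order $\sqrt{V/n}$. These results differ from earlier ones in three ways:

- the bounds hold for all splits at once, so the test sample need not be independent of the training sample;
- they limit the test size from above, whereas for a fixed split a larger test sample improves the variance term;
- they separate classes of equal VC-dimension, and minimizers that differ only in how they break ties.

Section 2 reviews related work and Section 3 sets the notation. Section 4 contains the results. Two lemmas are proved in the appendices.

## 2 Short review of the literature

Sanity-check bounds for ERM were proved by Kearns and Ron (1999) for leave-one-out and by Anthony and Holden (1998) for $k$-fold cross-validation. Cornec (2010) treated all symmetric procedures. He combined the deterministic inequality $\widehat R_{CV}\ge\widehat R_n$ with the unbiasedness of each test error. Nachum, Urbanke and Weinberger (2025, 2026) obtained minimax limits for the mean squared error of $k$-fold cross-validation.

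In all these works the split is independent of the data. Otherwise unbiasedness is lost, and a union bound over the roughly $k^n$ assignments to folds is void. Data-dependent splits have been compared experimentally by Kohavi (1995) and by Moreno-Torres, Sáez and Herrera (2012). We know of no earlier result on how large the folds of an ERM may be under arbitrary splitting.

Our proofs go through the set of almost-minimizers. Caponnetto and Rakhlin (2006) showed, for Donsker classes, that its diameter vanishes when the tolerance on the empirical risk is $o(n^{-1/2})$. Lemma 4.3 is a quantitative, distribution-free form of their theorem for classifiers. Shen (2027) bounds the probability of multiple near-maxima of a Gaussian vector, in part by a change of measure. Our Lemma 4.6 works down to scales at which two classifiers differ on logarithmically many observations, and uses no Gaussian approximation.

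Several ingredients are borrowed:

- The star number, and its use to bound regions of disagreement, come from Hanneke and Yang (2015).
- Lemma 5.1 is the exponential-shift clustering of Miller, Peng and Xu (2013); see also Miller, Peng, Vladu and Xu (2015).
- The count of exposed sets in Proposition 4.5 follows the sampling arguments of Clarkson and Shor (1989).
- Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023) used a checksum, as we do in Proposition 4.10, to make a learning rule misbehave.
- The failure of cross-validation for the majority rule on balanced data is classical (Kohavi, 1995).

## 3 Notations and definitions

Put $Z_i=(X_i,Y_i)$, with law $P$, and $[n]=\{1,\dots,n\}$. We identify a classifier $\phi$ with its loss $f(x,y)=1\{\phi(x)\ne y\}$, whose risk is $Pf$. Two losses differ at $(x,y)$ exactly when the classifiers differ at $x$. For $T\subset[n]$ set
$$L_T(f)=\sum_{i\in T}f(Z_i),\qquad L=L_{[n]},\qquad d(f,h)=nP|f-h|.$$
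The ERM returns $f_n$ on the whole sample, and $f_{-T}$ when the observations indexed by $T$ are removed. Thus $\widehat R_n=L(f_n)/n$ and $\widetilde R_n=Pf_n$. The set of almost-minimizers is
$$\mathcal N_m=\{f\in\mathcal C:\ L(f)\le L(f_n)+m\}.$$

**Definition 3.1 (Worst-split error).** A *symmetric design* is a probability $w$ on the $m$-subsets of $[n]$ such that $w\{T:i\in T\}=m/n$ for all $i$. We set
$$\widehat R_{CV}(w)=\sum_Tw(T)\,\frac{L_T(f_{-T})}{m},\qquad \Delta_{n,m}=\sup_w|\widehat R_{CV}(w)-\widetilde R_n|.$$

**Example ($k$-fold cross-validation).** If $n=km$, every partition into $k$ folds of size $m$ gives a symmetric design. Our upper bounds cover all symmetric designs, while our lower bounds use only partitions.

**Definition 3.2 (Ordered ERM).** An ERM is *ordered* if there is a total order $\prec$ on $\mathcal C$ such that it returns the $\prec$-first empirical minimizer on every sample.

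Returning the first minimizer in an enumeration of $\mathcal C$ is an example.

**Definition 3.3 (Star number).** A *star* of size $s$ consists of points $x_1,\dots,x_s$ and classifiers $\phi_0,\dots,\phi_s\in\mathcal C$ such that, for $i,j\ge1$, we have $\phi_i(x_j)\ne\phi_0(x_j)$ if and only if $i=j$. The *star number* $\mathfrak s$ is the supremum of the sizes of stars.

Finite classes and thresholds on the line have finite star number. Intervals, and half-spaces in dimension at least two, have infinite star number.

## 4 Results

### 4.1 Hypotheses $\mathcal H$

We denote by $\mathcal H$ the following assumptions. The sample is i.i.d., and $1\le m<n$. The class $\mathcal C$ has at least two members and VC-dimension at most $V$, where $1\le V<\infty$. The ERM is deterministic and ignores the order of its training sample. Suprema and selections are measurable, as is the case when $\mathcal C$ is countable.

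The letter $C$ stands for absolute constants. The classical facts (F1)–(F5) are recalled in Section 5.2. The first lemma is the part of Cornec's argument that does not need independence.

**Lemma 4.1.** *Under $\mathcal H$, we have $f_{-T}\in\mathcal N_m$ whenever $|T|\le m$, and $\widehat R_{CV}(w)\ge\widehat R_n$ for every symmetric design.*

**Proof.** We have $L_{T^c}(f_{-T})\le L_{T^c}(f_n)$, which gives the first claim. Since also $L(f_{-T})\ge L(f_n)$, we get $L_T(f_{-T})\ge L_T(f_n)$. Finally, $\sum_Tw(T)L_T(f_n)/m=\widehat R_n$ by symmetry. $\Box$

### 4.2 Classes with finite star number

**Proposition 4.2 (Finite star number).** *Under $\mathcal H$, for all $\varepsilon>0$,*
$$\Pr(\Delta_{n,m}\ge\varepsilon)\le\frac{C\,\mathfrak s\,m}{\varepsilon}\sqrt{\frac Vn}.$$

We need the following lemma, proved in the appendices.

**Lemma 4.3.** *Let $D=\sup_{f\in\mathcal N_m}P|f-f_n|$. Under $\mathcal H$, we have $\Pr(D>\varepsilon)\le Cm\varepsilon^{-1}\sqrt{V/n}$ for all $\varepsilon>0$.*

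**Proof of Proposition 4.2.** For $f\in\mathcal N_m$ let $I_f=\{i:f(Z_i)\ne f_n(Z_i)\}$, and let $I$ be the union of these sets. Lemma 4.1 and symmetry give
$$0\le\widehat R_{CV}(w)-\widehat R_n\le|I|/n\quad\text{for all }w.$$
Choose a minimal subfamily of the $I_f$ that covers $I$. Each member contains an index that lies in no other member. These indices define a star centered at $f_n$, so the subfamily has at most $\mathfrak s$ members.

With $U_n$ as in (F1), each $I_f$ has size at most $n(D+U_n)$. Hence $\Delta_{n,m}\le U_n+\mathfrak s(D+U_n)$. We conclude by Lemma 4.3, (F1) and Markov's inequality. $\Box$

No class allows a larger test sample.

**Proposition 4.4 (Sorted labels).** *Assume $\mathcal H$ and $n=km$ with $k\ge3$. There is a distribution for which every ERM satisfies*
$$\Pr(\Delta_{n,m}\ge1/6)\ge\Pr(|S_n|<m),$$
*where $S_n$ is a sum of $n$ independent fair signs.*

**Proof.** Let $X$ be concentrated at a point where two classifiers differ, and let $Y$ be a fair coin. The ERM predicts a majority label, and $\widetilde R_n=1/2$. Sort the sample by label and cut it into consecutive folds. At least $k-1$ folds carry a single label.

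Suppose the two label counts differ by less than $m$. Removing a single-label fold then leaves its label in strict minority, so the whole fold is misclassified. Thus $\widehat R_{CV}\ge1-1/k\ge2/3$. $\Box$

### 4.3 Arbitrary classes and small test samples

When $\mathfrak s=\infty$, the set $I$ above can be the whole sample. We show instead that an ordered ERM is held in place by a small set of observations.

**Proposition 4.5 (Small test sample).** *For each $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ with the following property. Assume $\mathcal H$, that the ERM is ordered, and that*
$$m\le c_\eta\frac{\ln n}{\ln(2V)}.$$
*Then, with probability at least $1-C_\eta n^{-\eta/13}$, there is a set $B\subset[n]$ with $|B|\le n^\eta/m$ such that $f_{-T}=f_n$ for every $T\subset[n]\setminus B$ with $|T|\le m$.*

The proof rests on the next lemma, which is proved in the appendices.

**Lemma 4.6 (Clustering of almost-minimizers).** *Let $n\ge3$ and $H\ge\ln n$. Let $\mathcal G$ be a set of at most $e^H$ functions with values in $\{0,1\}$, and put*
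$$\mathcal N=\{f\in\mathcal G:\ L(f)\le\min_{\mathcal G}L+H\}.$$
*For every $\alpha\in(0,1]$ there is a map $\gamma:\mathcal G\to\mathcal G$, not depending on the sample, such that*
$$d(f,\gamma(f))\le H\alpha^{-4}\ \text{ for all }f,\qquad \mathbb E|\gamma(\mathcal N)|\le e^{4000\alpha H}.$$

**Proof of Proposition 4.5.** Put $\kappa=\eta/13$ and $t=n^\kappa$. We take $c=c_\eta\le\kappa/6$, so that $m\le\ln n$. Since $m\ge1$, we also have $2V\le t^{1/6}$. By enlarging $C_\eta$, we may assume that $n$ is large in terms of $\eta$.

*First step: a finite class.* Let $H=C_0V\ln n$, with $C_0$ a large absolute constant. By (F3) there are a set $\mathcal G\subset\mathcal C$ with $|\mathcal G|\le e^H$ and a map $\pi:\mathcal C\to\mathcal G$ with $d(f,\pi f)\le1$. By (F2), with probability at least $1-1/n$,
$$L(|f-h|)\le2d(f,h)+H/2\quad\text{for all }f,h\in\mathcal C.\tag{1}$$
Since $m+2\le H/2$, inequality (1) implies $\pi(\mathcal N_m)\subset\mathcal N$.

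*Second step: two clusterings.* Set
$$\alpha=\frac{\kappa}{4000C_0V},\qquad\Lambda=2H\alpha^{-4}=C'V^5\ln n,$$
where $C'$ depends only on $\eta$. For large $n$ we have $m\le H\le\Lambda\le t$.

Apply Lemma 4.6 with the parameter $t^{-2}$, and call the resulting map $\gamma'$. Since $|\gamma'(\mathcal N)|\ge1$,
$$\Pr(|\gamma'(\mathcal N)|>1)\le e^{4000/t}-1.$$
If $|\gamma'(\mathcal N)|=1$ and (1) holds, then
$$d(f,f_n)\le2(1+Ht^8)\le4t^9\quad\text{for all }f\in\mathcal N_m.\tag{2}$$

Apply the lemma again with the parameter $\alpha$, call the map $\gamma$, and put $g_f=\gamma(\pi f)$. Then $d(f,g_f)\le\Lambda$ and $\mathbb E|\gamma(\mathcal N)|\le t$. Hence $|\gamma(\mathcal N)|\le t^2$ with probability at least $1-1/t$. Define
$$B_1=\{i:\ g_f(Z_i)\ne f_n(Z_i)\text{ for some }f\in\mathcal N_m\}.$$
On these events, (1) and (2) give
$$|B_1|\le t^2\bigl(2(4t^9+\Lambda)+H/2\bigr)\le11t^{11}.$$

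*Third step: exposed sets.* Call a nonempty set $T$ with $|T|\le m$ *exposed* if $f=f_{-T}$ differs from $g_f$ at every $Z_i$, $i\in T$. Let $B_2$ contain one index from each exposed set.

For fixed $T$, the classifier $f_{-T}$ is independent of $(Z_i)_{i\in T}$. So $T$ is exposed with probability at most $(\Lambda/n)^{|T|}$. With $m_0=c\ln n/\ln(2V)$, fact (F5) gives
$$\mathbb E|B_2|\le\sum_{j\le m_0}\frac{\Lambda^j}{j!}\le\Bigl(\frac{e\Lambda}{m_0}\Bigr)^{m_0}\le\exp\Bigl(c\ln n\Bigl[6+\frac{\ln(eC'/c)}{\ln2}\Bigr]\Bigr).$$
This is at most $t$ if $c$ is small enough in terms of $\eta$. Then $|B_2|\le t^2$ with probability at least $1-1/t$.

*Last step.* Put $B=B_1\cup B_2$. With probability at least $1-C/t$, we have $m|B|\le12t^{12}\le n^\eta$. It remains to show that $B$ meets every $T$ with $|T|\le m$ and $f_{-T}\ne f_n$. We may take $T$ minimal for inclusion, and we write $f=f_{-T}$.

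Let $i\in T$. By minimality, putting $Z_i$ back changes the output from $f$ to $f_n$. Before this, $f$ beats $f_n$, either in loss or in the order at equal loss. If $f(Z_i)\le f_n(Z_i)$, it would still do so afterwards. Therefore $f(Z_i)\ne f_n(Z_i)$ for all $i\in T$.

Suppose that $T$ misses $B_1$. Since $f\in\mathcal N_m$, we have $g_f(Z_i)=f_n(Z_i)\ne f(Z_i)$ for all $i\in T$. So $T$ is exposed, and it meets $B_2$. $\Box$

**Corollary 4.7 (Absolute error for small test samples).** *Under the assumptions of Proposition 4.5, for all $\varepsilon>0$,*
$$\Pr(\Delta_{n,m}>\varepsilon+n^{\eta-1})\le8(n+1)^Ve^{-n\varepsilon^2/32}+C_\eta n^{-\eta/13}.$$
*The first term on the right may be replaced by $C\varepsilon^{-1}\sqrt{V/n}$.*

**Proof.** A symmetric design gives mass at most $m|B|/n\le n^{\eta-1}$ to the test samples that meet $B$. Hence $0\le\widehat R_{CV}(w)-\widehat R_n\le n^{\eta-1}$ for all $w$. Now bound $|\widehat R_n-\widetilde R_n|$ by (F1). $\Box$

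### 4.4 Lower bounds for $k$-fold cross-validation

In this subsection $n=km$ with $k\ge3$, and $o(1)$ refers to $n\to\infty$. In the three constructions the labels are noiseless and the folds depend only on the $X_i$.

**Proposition 4.8 (Grouped folds).** *If $\mathfrak s\ge k$ and $m\ge\ln n$, then some ordered ERM over $\mathcal C$ and some distribution satisfy $\mathbb E\Delta_{n,m}\ge1/2-o(1)$.*

**Proof.** Take a star of size $k$, and well-order $\mathcal C$ starting with $\phi_1\prec\dots\prec\phi_k\prec\phi_0$. Let $X$ be uniform on the star and let $Y=\phi_0(X)$. Write $N_j$ for the number of copies of $x_j$ in the sample. Except with probability at most $ke^{-m}\le1/m$, every $N_j$ is positive. The ERM then returns $\phi_0$, and $\widetilde R_n=0$.

Put $\min(N_j,m)$ copies of $x_j$ in fold $j$, and fill the free places with the remaining observations. If $N_j\le m$, removing fold $j$ deletes the point $x_j$ entirely and no other point. The ERM returns $\phi_j$ and makes $N_j$ test errors. So
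$$\widehat R_{CV}\ge\frac1n\sum_jN_j1\{N_j\le m\}.$$
The right side has mean $\Pr(\mathrm{Bin}(n-1,1/k)\le m-1)$, which tends to $1/2$ by the central limit theorem. $\Box$

Next, the factor $\ln(2V)$ in Proposition 4.5 is necessary.

**Proposition 4.9 (Dependence on the dimension).** *Let $1\le V\le n$ and $m\ge24\ln n/\ln(2V)$. There are a class of VC-dimension at most $V$, an ordered ERM and a distribution with $\mathbb E\Delta_{n,m}\ge1/4-o(1)$.*

**Proof.** If $m\ge\ln n$, apply Proposition 4.8 to the indicators of sets with at most one point. So let $m<\ln n$. Then $v=(2V)^{1/3}$ exceeds $e^8$. Put $\lambda=v\ln n$ and $q=\lambda/n$. For large $n$ we have $q\le n^{-1/2}$. Define
$$\rho=\binom{\lceil n/2\rceil}{m}q^m(1-q)^{n-m}\ \ge\ \Bigl(\frac\lambda{2m}\Bigr)^m(1-q)^{n-m}\ \ge\ n^{-2v},$$
and let $N=\lceil n/\rho\rceil$, so that $N\le2n/\rho\le n^{2v+2}$.

Let $X$ be uniform on $[n^3]$ and let $Y=0$. Draw sets $A_1,\dots,A_N\subset[n^3]$, putting each point in each set independently with probability $q$. The class consists of their indicators and of the zero classifier, which comes last in the order.

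Let $r=\lceil4v+6\rceil$, so that $2r\le V$. If $2r$ points are shattered, then some $r$ points all belong to $2^r$ of the sets. This has probability at most
$$n^{3r}(Nq^r)^{2^r}\le n^{3r-2^r}=o(1).$$

The $X_i$ are distinct with probability at least $1-1/n$. Given such a sample, the *traces* $\{i:X_i\in A_a\}$ are independent random subsets of $[n]$ of density $q$. Two properties hold with probability $1-o(1)$.

1. Every set of $\lceil n/2\rceil$ indices contains a trace of size $m$. Indeed, this fails with probability at most $2^n(1-\rho)^N\le(2/e)^n$.
2. Every trace has size greater than $m/2$. Indeed, by (F5) the expected number of exceptions is at most
$$\frac{2n}\rho(1-q)^{n-m}\Bigl(\frac{2e\lambda}m\Bigr)^{m/2}\le2n\Bigl(\frac{8e}v\Bigr)^{m/2}\le2nv^{-m/4}\le\frac2n.$$

By property 2, the ERM returns the zero classifier on the whole sample, so $\widetilde R_n=0$. By property 1, we can greedily choose disjoint traces of size $m$ that cover at least half of $[n]$. Take them as folds and complete the partition arbitrarily.

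When one of these folds is removed, some $A_a$ makes no training error. The ERM therefore returns a set whose trace lies inside the fold, and by property 2 it makes more than $m/2$ test errors. Thus $\widehat R_{CV}\ge1/4$. By Fubini's theorem, some realization of the class has VC-dimension at most $V$ and gives this outcome with probability $1-o(1)$. $\Box$

Finally, the order cannot be dispensed with.

**Proposition 4.10 (Arbitrary ties).** *If $\mathfrak s\ge k$ and $m\ge2$, then some ERM over $\mathcal C$, deterministic and independent of the order of its sample, and some distribution satisfy $\mathbb E\Delta_{n,m}\ge1/160-e^{-n/2}$.*

**Proof.** Let $r=\lfloor k/3\rfloor\ge k/5$. In a star with center $\phi_0$, choose distinct points $a_1,\dots,a_r,b_1,\dots,b_r,x_*$. Let $\phi_j$ be the classifier attached to $a_j$. Give mass $1/(4k)$ to each $a_j$ and each $b_j$, and the remaining mass, at least $5/6$, to $x_*$. Let $Y=\phi_0(X)$.

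Write $N(x)$ for the number of copies of $x$ in a sample. The *checksum* of the sample is $\sum_jjN(b_j)$, reduced modulo $r$ to $\{1,\dots,r\}$. On a training sample of size $n-m$ with checksum $j$ and no copy of $a_j$, the ERM returns $\phi_j$. On every other sample from this distribution it returns $\phi_0$. In particular $\widetilde R_n=0$.

Let $\sigma$ be the checksum of $\mathcal D_n$. Call $j$ *good* if $N(a_j)<m$ and $N(b_{\sigma-j})\ge1$. For each good $j$, form a fold from all copies of $a_j$, one copy of $b_{\sigma-j}$, and copies of $x_*$. This needs at most $n/3$ copies of $x_*$. By Hoeffding's inequality they are available except with probability $e^{-n/2}$. Complete the partition arbitrarily.

Removing the fold of a good $j$ leaves checksum $j$ and no copy of $a_j$. Hence $\widehat R_{CV}\ge G$, where $G=n^{-1}\sum_{j\text{ good}}N(a_j)\le1$. Given the counts $N(b_j)$, the counts $N(a_j)$ are exchangeable. Therefore
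$$\mathbb EG=\frac rn\,\mathbb E\bigl[N(a_1)1\{N(a_1)<m,\ N(b_1)\ge1\}\bigr]=\frac r{4k}\Pr\bigl(N'(a_1)\le m-2,\ N'(b_1)\ge1\bigr),$$
where $N'$ counts in a sample of size $n-1$. The first condition has probability at least $1/2$, by Markov's inequality. Given the first, the second has probability at least $1-e^{-(n-m)/(4k)}\ge1-e^{-1/3}\ge1/4$. So $\mathbb EG\ge1/160$. $\Box$

We now gather the results. Consider a sequence of pairs $(n,m)$ with $n=km\to\infty$ and integers $k\ge3$. Call it *safe* for a family of ERMs if $\mathbb E\Delta_{n,m}\to0$ uniformly over the family and over all distributions.

**Theorem 4.11 (Critical test size).** *There is an absolute constant $c>0$ such that the following holds under $\mathcal H$. In items 1 to 3 the class $\mathcal C$ is fixed.*

1. *If $\mathfrak s<\infty$, the sequence is safe if and only if $m/\sqrt n\to0$. This is true for each ERM and for the family of all ERMs.*
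2. *If $\mathfrak s=\infty$, it is safe for the family of ordered ERMs when $m\le c\ln n/\ln(2V)$, and not safe when $m\ge\ln n$.*
3. *If $\mathfrak s=\infty$, it is safe for the family of all ERMs if and only if $m=1$ eventually.*
4. *Let $V\le n$ vary with $n$. For the family of all ordered ERMs over all classes of VC-dimension at most $V$, the sequence is safe when $m\le c\ln n/\ln(2V)$, and not safe when $m\ge24\ln n/\ln(2V)$.*

**Proof.** Item 1 follows from Propositions 4.2 and 4.4 and the central limit theorem. The positive halves of items 2 and 4 follow from Corollary 4.7 with $\eta=1/2$, since their hypothesis forces $2V\le n^c$. The negative halves of items 2, 3 and 4 are Propositions 4.8, 4.10 and 4.9 respectively.

It remains to treat $m=1$, where the only design is leave-one-out and the result is known. Indeed, Lemma 4.1 gives
$$\mathbb E|\widehat R_{CV}-\widehat R_n|=\mathbb E\widetilde R_{n-1}-\mathbb E\widehat R_n\le2\,\mathbb EU_{n-1}+\mathbb EU_n,$$
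and (F1) concludes. $\Box$

### 4.5 Discussion

**Few folds versus many folds.** With a fixed number $k\ge3$ of folds, no class is safe. The validity of ten-fold cross-validation therefore rests on how the folds are drawn. To be protected against every split, one needs many more than $\sqrt n$ folds for thresholds. For ordered ERMs over intervals or half-spaces, one needs at least of the order of $n/\ln n$ folds.

**The price of safety.** In the range of Corollary 4.7, all splits agree with $\widehat R_n$ up to $n^{\eta-1}$ with high probability. On a typical sample, cross-validation is then immune to the choice of folds, but it also inherits the optimism of the resubstitution error.

**What remains open.** We have determined the order of the logarithmic threshold but not its constant for a given class, and our constants are too crude for numerical use. Our upper bounds concern the indicator loss. The proof of Lemma 4.6 uses the fact that this loss takes only two values.

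## 5 Appendices

### 5.1 Notations

| Name | Notation | Definition |
|---|---|---|
| Generalization error | $\widetilde R_n$ | $Pf_n$ |
| Resubstitution error | $\widehat R_n$ | $L(f_n)/n$ |
| Worst-split error | $\Delta_{n,m}$ | $\sup_w\lvert\widehat R_{CV}(w)-\widetilde R_n\rvert$ |
| Expected number of disagreements | $d(f,h)$ | $nP\lvert f-h\rvert$ |
| Almost-minimizers | $\mathcal N_m$ | $\{f:L(f)\le L(f_n)+m\}$ |

### 5.2 Proofs

We use the following classical facts.

**(F1)** (Devroye, Györfi and Lugosi, 1996; Boucheron, Bousquet and Lugosi, 2005.) Let $U_n$ be the supremum of $|L(u)/n-Pu|$ over $u=f$ and $u=|f-h|$, with $f,h\in\mathcal C$. Then $\mathbb EU_n\le C\sqrt{V/n}$. Moreover,
$$\Pr\Bigl(\sup_{f\in\mathcal C}|L(f)/n-Pf|>\varepsilon\Bigr)\le8(n+1)^Ve^{-n\varepsilon^2/32}.$$

**(F2)** (Relative deviations; Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1.) For a class of indicators with shatter coefficient $\mathcal S$, with probability at least $1-\delta$, every member $u$ satisfies
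$$L(u)-nPu\le2\sqrt{L(u)\ln(4\mathcal S(2n)/\delta)}.$$
For the functions $|f-h|$ we have $\mathcal S(2n)\le(2n+1)^{2V}$. So, with probability at least $1-1/n$, we have $L(|f-h|)\le2d(f,h)+CV\ln n$ for all $f,h\in\mathcal C$.

**(F3)** (Haussler, 1995.) For $0<\delta\le1$, the class $\mathcal C$ contains a $\delta$-net for $L_1(P)$ of size at most $e(V+1)(2e/\delta)^V$.

**(F4)** (Bernstein's inequality; Boucheron, Lugosi and Massart, 2013, Theorem 2.10.) Let $W_i$ be independent, with $|W_i|\le b$ and $\sum\mathbb EW_i^2\le v$. Then, for $x>0$,
$$\Pr\Bigl(\sum(W_i-\mathbb EW_i)>\sqrt{2vx}+bx/3\Bigr)\le e^{-x}.$$

**(F5)** If $0<a\le\lambda$, then $\sum_{0\le j\le a}\lambda^j/j!\le(\lambda/a)^a\sum_ja^j/j!=(e\lambda/a)^a$.

#### 5.2.1 Proof of Lemma 4.3

We may assume $\varepsilon\le1$ and $m\le\sqrt n$. On the event $\{D>\varepsilon\}$, choose $f\in\mathcal N_m$ with $P|f-f_n|>\varepsilon$. Otherwise put $f=f_n$. Draw $q=\lceil256m^2/\varepsilon\rceil$ further observations, and set
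$$\xi_i=(f_n-f)(Z_{n+i}),\qquad W=\sum_{i\le q}\xi_i.$$
Let $M_j$ be the least number of errors of a member of $\mathcal C$ on the first $j$ observations. Comparing with both $f_n$ and $f$ gives
$$M_{n+q}\le M_n+\sum_{i\le q}f_n(Z_{n+i})-(W-m)_+.$$
Averaging over subsamples of size $n$ shows that $\mathbb EM_{n+q}\ge(1+q/n)\,\mathbb EM_n$. Consequently
$$\mathbb E(W-m)_+\le q\,\mathbb E(\widetilde R_n-\widehat R_n)\le q\,\mathbb EU_n.\tag{3}$$

Now condition on a sample $\mathcal D_n$ with $D>\varepsilon$, and write $\mathbb E'$ for the conditional expectation. The mean $\mu=P(f_n-f)$ satisfies $|\mu|\le2U_n+m/n$.

Let $W^*=\sum\epsilon_i\xi_i$, with independent fair signs $\epsilon_i$. Its second moment is $v=qP|f-f_n|\ge256m^2$, and its fourth moment is at most $3v^2+v\le4v^2$. Hölder's inequality gives $\mathbb E'|W^*|\ge\sqrt v/2\ge8m$. On the other hand, by symmetrization,
$$\mathbb E'|W^*|\le2\,\mathbb E'|W-q\mu|+q|\mu|=4\,\mathbb E'(W-q\mu)_++q|\mu|\le4\,\mathbb E'W_++5q|\mu|.$$
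Thus $\mathbb E'(W-m)_+\ge m-2q|\mu|$. Together with (3), this yields
$$m\Pr(D>\varepsilon)\le q\,(5\,\mathbb EU_n+2m/n).$$
We conclude using (F1), $q\le257m^2/\varepsilon$ and $m/n\le\sqrt{V/n}$. $\Box$

#### 5.2.2 Proof of Lemma 4.6

We first recall the exponential-shift clustering. The fibres of a map will be called its *cells*.

**Lemma 5.1.** *Let $H\ge1$, $|\mathcal G|\le e^H$ and $\Lambda>0$. There is a random map $\gamma:\mathcal G\to\mathcal G$ such that $d(f,\gamma(f))\le\Lambda$ for all $f$, and such that every fixed set $A\subset\mathcal G$ of diameter at most $r$ satisfies*
$$\mathbb E|\gamma(A)|\le\exp(2e^{-H}+4Hr/\Lambda).$$

**Proof.** Let $(\xi_g)_{g\in\mathcal G}$ be independent standard exponential variables, and put $\beta=2H/\Lambda$. Let $\gamma(f)$ be the maximizer of $g\mapsto\xi_g-\beta d(f,g)$.

Fix $f_0\in A$. If $g\in\gamma(A)$, the triangle inequality gives
$$\xi_g-\beta d(f_0,g)\ge\max_{g'\ne g}\bigl(\xi_{g'}-\beta d(f_0,g')\bigr)-2\beta r.$$
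For all real $x$ and all $a\ge0$, we have $\Pr(\xi_g\ge x-a)\le e^a\Pr(\xi_g\ge x)$. So this event has probability at most $e^{2\beta r}\Pr(\gamma(f_0)=g)$. Summing over $g$ gives $\mathbb E|\gamma(A)|\le e^{2\beta r}$.

Finally, condition on $\max_g\xi_g\le2H$, which has probability at least $1-e^{-H}\ge\exp(-2e^{-H})$. On this event, comparison with $g=f$ gives $d(f,\gamma(f))\le\Lambda$. $\Box$

The idea of the proof of Lemma 4.6 is as follows. We modify the sample slightly in favour of a given almost-minimizer, so that it beats the distant members of its cell by a wide margin. The modification changes probabilities by a small factor. But two distant classifiers cannot each beat the other, so few cells can contain such winners. We do this at all scales at once.

If $H\alpha^{-4}\ge n$, a constant map works. Otherwise put $\alpha_l=2^{-l}\alpha$ and $\Lambda_l=H\alpha_l^{-4}$, and let $J\ge1$ be the first index with $\Lambda_J\ge n$. For $1\le l\le J$ we have $\alpha_{l-1}\ge\alpha_{l-1}^4>H/n\ge e^{-H}$. Hence
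$$e^{-H}\le2\alpha_lH.\tag{4}$$
Let $\gamma_J$ be a constant map. Let $\gamma_0,\dots,\gamma_{J-1}$ be given by Lemma 5.1 with radii $\Lambda_0,\dots,\Lambda_{J-1}$, independent of each other and of the sample. We keep these maps fixed during the first three steps.

*First step: margins.* For $g\in\mathcal G$ and $s\in[0,1]$, define $g^{s}=g$ if $s=Pg$, and otherwise
$$g^s=\frac{s}{Pg}\,g\quad(s<Pg),\qquad g^s=1-\frac{1-s}{1-Pg}\,(1-g)\quad(s>Pg).$$
These functions take values in $[0,1]$, are nondecreasing in $s$, and satisfy $Pg^s=s$. Thus $P|g^s-g^{s'}|=|s-s'|$.

For $f\in\mathcal G$ and $1\le l\le J$, put $u_{f,l}=f-g^{Pf}$, where $g=\gamma_l(f)$. Then
$$Pu_{f,l}=0,\qquad|u_{f,l}|\le1,\qquad nP|u_{f,l}|\le2\Lambda_l.$$
Moreover $u_{f,l}\ge0$ on $\{f=1\}$ and $u_{f,l}\le0$ on $\{f=0\}$. The same sign pattern holds for $f-h$, for any $h\in\mathcal G$, so
$$a_l(f,h):=nP[u_{f,l}(f-h)]\ge0.$$
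If $\gamma_l(f)=\gamma_l(h)=g$, then
$$a_l(f,h)+a_l(h,f)=d(f,h)-nP[(g^{Pf}-g^{Ph})(f-h)]\ge d(f,h)-n|Pf-Ph|.\tag{5}$$
Define
$$\mathcal A_l=\Bigl\{f\in\mathcal G:\ L(h)-L(f)\ge\tfrac12\alpha_l^3a_l(f,h)-7H\ \text{ for all }h\in\mathcal G\Bigr\},\qquad\mathcal B_l=\bigcap_{l<j\le J}\mathcal A_j,$$
with $\mathcal B_J=\mathcal G$. The set $\mathcal A_l$ depends only on the sample and on $\gamma_l$.

*Second step: modifying the sample.* Fix a total order on $\mathcal G$. Call $f$ a *leader* if it is the first minimizer of $L$ in its cell for $\gamma_0$. Each cell has one leader, and $|\gamma_0(\mathcal N)|$ is the number of leaders in $\mathcal N$.

Fix $f$ and put $\psi=\sum_{l=1}^J\alpha_l^3u_{f,l}$. Then $P\psi=0$ and $|\psi|\le\alpha/7$. By Minkowski's inequality,
$$\sqrt{nP\psi^2}\le\sum_l\alpha_l^3\sqrt{2\Lambda_l}\le\alpha\sqrt{2H}.$$
Independently for each $i$, replace $Z_i$ with probability $\psi_+(Z_i)$ by a fresh draw from the law proportional to $\psi_-\,dP$. The resulting variables $Z_i'$ are i.i.d. with law $dQ=(1-\psi)\,dP$.

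A replacement removes a point where $f=1$ and inserts a point where $f=0$. Hence, for every $h\in\mathcal G$,
$$\zeta_i:=(h-f)(Z_i')-(h-f)(Z_i)\in[0,2].$$
In particular, if $f$ is a leader for the original sample, it is a leader for the new one.

The mean of $\sum_i\zeta_i$ is $a=\sum_l\alpha_l^3a_l(f,h)$. Since $e^{-y/2}\le1-y/4$ on $[0,2]$, we have $\mathbb Ee^{-\sum\zeta_i/2}\le e^{-a/4}$. Therefore
$$\Pr\Bigl(\sum_i\zeta_i\le a/2-6H\Bigr)\le e^{-3H}.$$
If $f\in\mathcal N$ and none of these events occurs as $h$ ranges over $\mathcal G$, then $f\in\mathcal B_0$ for the new sample. A union bound gives
$$P^n(f\text{ is a leader},\ f\in\mathcal N)\le Q^n(f\text{ is a leader},\ f\in\mathcal B_0)+e^{-2H}.\tag{6}$$

*Third step: returning to $P$.* We have $\ln(dQ^n/dP^n)\le-\sum_i\psi(Z_i')$. Under $Q^n$, the right side has mean $nP\psi^2\le2\alpha^2H$, and $nQ\psi^2\le3\alpha^2H$. By (F4), with probability at least $1-e^{-2H}$ it is at most
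$$2\alpha^2H+\sqrt{12}\,\alpha H+\tfrac2{21}\alpha H\le6\alpha H.$$
So $Q^n(E)\le e^{6\alpha H}P^n(E)+e^{-2H}$ for every event $E$. Insert this in (6) and sum over $f$. Distinct leaders lie in distinct cells, so
$$\mathbb E|\gamma_0(\mathcal N)|\le e^{6\alpha H}\,\mathbb E|\gamma_0(\mathcal B_0)|+2e^{-H}.\tag{7}$$

*Fourth step: counting cells.* Let $\Omega$ be the event that, for all $f,h\in\mathcal G$,
$$nP(f-h)\le L(f)-L(h)+d(f,h)/2+6H.$$
Apply (F4) with $x=4H$, use $\sqrt{8dH}\le d/2+4H$, and take a union bound over pairs. This gives $\Pr(\Omega^c)\le e^{-2H}$.

Fix a sample in $\Omega$, and let $f,h\in\mathcal A_l$ lie in the same cell for $\gamma_l$. The definition of $\mathcal A_l$ gives
$$|L(f)-L(h)|\le7H,\qquad a_l(f,h)+a_l(h,f)\le28H\alpha_l^{-3}.$$
The first inequality implies $n|Pf-Ph|\le d(f,h)/2+13H$. By (5), and since $\alpha_l\le1/2$,
$$d(f,h)\le56H\alpha_l^{-3}+26H\le60H\alpha_l^{-3}.$$
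Thus $\mathcal B_{l-1}=\mathcal B_l\cap\mathcal A_l$ is a union of at most $|\gamma_l(\mathcal B_l)|$ sets of diameter at most $60H\alpha_l^{-3}$. These sets are determined by $\gamma_l,\dots,\gamma_J$, so they are independent of $\gamma_{l-1}$.

Write $\mathbb E_\gamma$ for the average over the maps. Lemma 5.1 and (4) give
$$\mathbb E_\gamma|\gamma_{l-1}(\mathcal B_{l-1})|\le\exp(4\alpha_lH+3840\alpha_lH)\ \mathbb E_\gamma|\gamma_l(\mathcal B_l)|.$$
Since $|\gamma_J(\mathcal B_J)|=1$ and $\sum_{l\ge1}\alpha_l=\alpha$, we obtain $\mathbb E_\gamma|\gamma_0(\mathcal B_0)|\le e^{3844\alpha H}$ on $\Omega$. Outside $\Omega$ the count is at most $e^H$.

Finally, average (7) over the maps and use (4) with $l=1$:
$$\mathbb E_\gamma\mathbb E|\gamma_0(\mathcal N)|\le e^{6\alpha H}\bigl(e^{3844\alpha H}+e^{-H}\bigr)+2e^{-H}\le e^{3850\alpha H}(1+3\alpha H)\le e^{4000\alpha H}.$$
Some realization of $\gamma_0$ therefore has both required properties. $\Box$

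## References

I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. The one-inclusion graph algorithm is not always optimal. *COLT*, 2023.

M. Anthony and S. B. Holden. Cross-validation for binary classification by real-valued functions: theoretical analysis. *COLT*, 1998.

S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. *JMLR*, 7, 2006.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete and Computational Geometry*, 4, 1989.

M. Cornec. Concentration inequalities of the cross-validation estimator for Empirical Risk Minimiser. arXiv:1011.0096, 2010.

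L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 1995.

M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 11, 1999.

R. Kohavi. A study of cross-validation and bootstrap for accuracy estimation and model selection. *IJCAI*, 1995.

G. L. Miller, R. Peng, A. Vladu and S. C. Xu. Improved parallel algorithms for spanners and hopsets. *SPAA*, 2015.

G. L. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

J. G. Moreno-Torres, J. A. Sáez and F. Herrera. Study on the impact of partition-induced dataset shift on $k$-fold cross-validation. *IEEE Transactions on Neural Networks and Learning Systems*, 23, 2012.

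I. Nachum, R. Urbanke and T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554, 2025.

I. Nachum, R. Urbanke and T. Weinberger. Minimax limits of $k$-fold cross-validation via majority. arXiv:2605.25859, 2026.

S. Shen. Near-optimal clusters in dependent Gaussian vectors. arXiv:2612.44832, 2027.
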